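# WHAT THE OPTIMAL ACTIONS REVEAL: UNIVERSALITY OF INFERENCE BELOW √T REGRET IN LOW-RANK TENSOR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank tensor bandit can sample its optimal actions without regret, and the rank constraint links their rewards to those of eliminated actions. We ask what these free observations reveal about an eliminated action when several actions tie for the optimum. For every fixed instance, we determine the rate of the shortest honest confidence interval under a regret budget $B$, and we give one procedure that attains it. For matrices, ties never improve the rate for a suboptimal entry: the familiar length $B^{-1/2}$ is optimal. For tensors, this law fails, and $B=\sqrt T$ is an exact threshold. At or above it, the optimal length is $B^{-1/2}$ or $T^{-1/2}$, and the tangent space decides which. Below it, we prove a universality theorem: every integer polynomial system is encoded, together with its sensitivity to noise, by the optimal actions of an incoherent, well-conditioned tensor of Tucker rank $(2,2,2)$. Consequently, every rational exponent in $[0,1/2]$ is the optimal inference exponent of some instance under logarithmic regret. We also classify the possible regret–length curves up to a rescaling of the budget exponent. Deciding whether the $B^{-1/2}$ law holds at $B=T^\alpha$ is NP-hard for $\alpha<1/2$ and takes polynomial time for $\alpha\ge1/2$.

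## 1 INTRODUCTION

A platform that chooses an advertisement, a channel and a time slot faces a bandit problem whose mean rewards form a tensor. Low Tucker rank lets it share information across combinations and discard poor ones quickly (Zhou et al., 2024). The platform may still want a confidence interval for a combination that it has discarded.

Anonymous (2027) address this need with Rotated Inferential Tensor Elimination (RITE). RITE spends regret of order $\sqrt T$ on exploring the target and debiases on the tangent space of the Tucker manifold, as in offline tensor inference (Ma & Xia, 2024). Its intervals have length of order $T^{-1/4}$. This agrees with the law

$$\text{length}\asymp\text{regret}^{-1/2}.\tag{1}$$

Simchi-Levi & Wang (2023) established this law for estimation in unstructured bandits. Ma, Cai & Wei (2026) prove it in a minimax sense for confidence intervals in multi-armed and linear bandits, and obtain other exponents for Hölder classes. Their local lower bound uses line segments in the model that change the target while fixing all optimal rewards. With diverse covariates, the trade-off can disappear (Duan et al., 2024).

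A low-rank model, however, need not contain such a segment, or even such a curve. Elimination samples every optimal action order $T$ times. If there are several, it is performing tensor completion from the maximal entries at no cost. Ties arise, for example, from periodicity or symmetry. What can this completion problem determine, and how accurately?

Completion from a prescribed pattern is a form of rigidity theory (Singer & Cucuringu, 2010; Király et al., 2015; Cruickshank et al., 2023). That literature mostly treats generic tensors. Degenerate bar frameworks can be rigid only at higher order (Gortler et al., 2025), and testing their rigidity is hard (Abbott, 2008). In statistics, singular information produces fractional rates (Rotnitzky et al., 2000; Heinrich & Kahn, 2018). Our problem has two further features. The pattern must be the set of maximizers of the very tensor being completed. The other entries are also observed, with a precision set by the regret budget.

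This paper shows that maximizer sets carry arbitrary polynomial structure, already at rank $(2,2,2)$. We start from von Staudt's encoding of arithmetic by points and lines, the basis of the universality theorems of Mnëv (1988), Richter-Gebert (1996) and Lee & Vakil (2013). The new step converts a point–line configuration into the maximizer set of a tensor, with Lipschitz control of errors in both directions. It uses the presentation complex of a group; triangulated discs encode relations among triples in a related way in Gowers & Long (2020). Our statistical reduction adapts the modulus-of-continuity method (Donoho & Liu, 1991; Cai & Low, 2004).

We characterize the optimal length at each instance, prove that matrices obey (1) for suboptimal entries, locate the threshold at $\sqrt T$, and establish universality below it.

## 2 TENSOR BANDIT MODEL AND NOTATION

### 2.1 Notation and Tensor Algebra

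Let $\mathcal I=[p_1]\times\cdots\times[p_d]$ and $P=|\mathcal I|$. Let $\mathcal M$ be the manifold of tensors with a known Tucker rank $(r_1,\dots,r_d)$. Fix a nonconstant $\mathcal T^\star\in\mathcal M$ with tangent space $\mathbb T^\star$ and optimal set $\mathcal I^\star=\arg\max_i\mathcal T^\star_i$. Write $\Delta_{\min}$ for its smallest positive gap, and set

$$\|Z\|_\infty=\max_{i\in\mathcal I}|Z_i|,\qquad \|Z\|_{\rm opt}=\max_{i\in\mathcal I^\star}|Z_i|.$$

The imaginary unit is $\mathrm i$. Unless called absolute, constants may depend on the instance, including its dimensions, but not on the horizon or the budget.

### 2.2 Bandit Model and Inferential Targets

At time $t\le T$, the learner selects $I_t$ and observes $Y_t=\mathcal T_{I_t}+\xi_t$. Here $\mathcal T\in\mathcal M$ is unknown, and the $\xi_t$ are independent $N(0,\sigma^2)$ with $\sigma$ known. The regret is $R_T=\sum_t(\max_i\mathcal T_i-\mathcal T_{I_t})$.

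The target is $\langle H,\mathcal T\rangle$, for example an entry $\mathcal T_{i_0}$ or a difference of two entries. Fix $\beta\in(0,1/2)$. An interval is *honest* on a set of tensors if it covers the target with probability at least $1-\beta$ under each of them.

The central quantity is the two-scale modulus

$$\omega(\epsilon,\delta)=\sup\left\{|\langle H,\mathcal T-\mathcal T^\star\rangle|:\ \mathcal T\in\mathcal M,\ \|\mathcal T-\mathcal T^\star\|_{\rm opt}\le\epsilon,\ \|\mathcal T-\mathcal T^\star\|_\infty\le\delta\right\}.\tag{2}$$

Under a regret budget $B$, the relevant scales are $\epsilon\asymp T^{-1/2}$ and $\delta\asymp B^{-1/2}$.

## 3 ELIMINATION WITH TWO-SCALE TEST INVERSION

The procedure combines successive elimination (Even-Dar et al., 2006) with projection of a confidence set (Dufour, 1997). It knows neither $\mathcal T^\star$ nor $\mathcal I^\star$.

### 3.1 Active-Set Elimination

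Let $T\ge P$ and $\log T\le B\le T$. Put $n_2=\lfloor T/P\rfloor$ and $n_1=\min\{\lceil B\rceil,n_2\}$. All actions start active, and each sweep pulls every active action once. Let $\bar Y_i(n)$ be the average of the first $n$ rewards of action $i$. After sweep $n\ge n_1$, remove $i$ if

$$\bar Y_i(n)<\max_{j\text{ active}}\bar Y_j(n)-2u_n-2T^{-1/2},\qquad u_n=\sigma\sqrt{2\log(2PT^2)/n}.\tag{3}$$

### 3.2 Confidence Intervals

Put $z_\beta=\sigma\sqrt{2\log(4P/\beta)}$. Let $\mathcal S$ consist of the tensors $\mathcal T'\in\mathcal M$ such that

$$|\mathcal T'_i-\bar Y_i(n)|\le z_\beta/\sqrt n\tag{4}$$

for $n\in\{n_1,n_2\}$ and every $i$ pulled at least $n$ times. Report the smallest closed interval $\mathrm{CI}$ containing $\{\langle H,\mathcal T'\rangle:\mathcal T'\in\mathcal S\}$, or a single point if $\mathcal S$ is empty. Finding its endpoints is a polynomial optimization problem, and we do not claim an efficient algorithm for it.

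## 4 THEORETICAL ANALYSIS

### 4.1 The Optimal Length

We assume throughout that the target is not constant to first order. RITE uses an analogous condition.

**Assumption 1 (Target Alignment).** *Some $Z\in\mathbb T^\star$ has $\langle H,Z\rangle\ne0$.*

This holds whenever the target value is nonzero, since $\mathcal T^\star\in\mathbb T^\star$.

Call $\psi:[0,1]\to[0,1]$ *admissible* if it is continuous, satisfies $\psi(1)=1$, and consists of finitely many pieces $u\alpha+v$ with nonnegative rational $u,v$.

**Theorem 1 (Optimal Length under a Regret Budget).** *There is an admissible $\psi$ such that $\omega(t,t^\alpha)\asymp t^{\psi(\alpha)}$ as $t\downarrow0$, for every rational $\alpha\in(0,1]$. For such $\alpha$, let $B=T^\alpha$ and $\ell_T=T^{-\psi(\alpha)/2}$.*

*(a) The interval of Section 3 is honest on $\mathcal M$ for every $T\ge P$. Uniformly over $\mathcal T\in\mathcal M$ with $\|\mathcal T-\mathcal T^\star\|_\infty\le\min\{B,\sqrt T\}/T$,*

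$$\mathbb ER_T=O(B),\qquad|\mathrm{CI}|=O_p(\ell_T).$$

*(b) Take any policy with $\mathbb E_{\mathcal T^\star}R_T=O(B)$ and any interval that is honest on a fixed neighborhood of $\mathcal T^\star$ in $\mathcal M$. For every $\kappa>0$ there is $c>0$ such that, for large $T$,*

$$\mathbb P_{\mathcal T^\star}(|\mathrm{CI}|\ge c\ell_T)\ge1-2\beta-\kappa.$$

*(c) For $B=\log T$ and every $\zeta>0$, part (a) holds with $\ell_T=T^{-\psi(0)/2+\zeta}$, and part (b) holds with $\ell_T=T^{-\psi(0)/2-\zeta}$.*

We call $\psi$ the *profile* of the instance. The law (1) is the profile $\psi(\alpha)=\alpha$.

### 4.2 Matrices and the Tangent-Space Regime

**Theorem 2 (Instances That Obey the Square-Root Law).** *Let the target be a suboptimal entry $i_0$. Then $\psi(\alpha)=\alpha$ for all $\alpha$ in each of the following cases:*

*(a) $d=2$, with any rank and any pattern of ties;*

*(b) $\mathcal T^\star_{i_0}\ne0$ and the optimal action is unique.*

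Say that the target is *first-order identified* if every $Z\in\mathbb T^\star$ that vanishes on $\mathcal I^\star$ satisfies $\langle H,Z\rangle=0$.

**Theorem 3 (Dichotomy at $\sqrt T$).** *If the target is first-order identified, then*

$$\min\{2\alpha,1\}\le\psi(\alpha)\le1.$$

*Otherwise,*

$$\alpha\le\psi(\alpha)\le\max\{\alpha,1/2\}.$$

For $\alpha\ge1/2$, the two bounds in each line coincide. At RITE's budget, the optimal length is therefore $T^{-1/2}$ in the first case and $T^{-1/4}$ in the second. All four bounds are attained (Section 5), so first-order identification does not determine the rate at any $\alpha<1/2$.

### 4.3 Universality

Let $f=(f_1,\dots,f_m)$ and $h$ be integer polynomials on $\mathbb R^n$ that vanish at $0$. Define

$$\Omega(\epsilon,\delta)=\max\{|h(x)|:\|f(x)\|_\infty\le\epsilon,\ \|x\|_\infty\le\delta\}.$$

Let $N$ be the size of a circuit computing $(f,h)$ with gates $(y,y',y'')\mapsto yy'+y''$ and constants $0,\pm1$. The size counts inputs, gates and outputs.

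**Theorem 4 (Universality at Rank $(2,2,2)$).** *There is an absolute constant $C_0$ with the following property. For every $(f,h)$ and every $p\ge C_0N$, there are a $p\times p\times p$ tensor $\mathcal T^\star$ of Tucker rank $(2,2,2)$ and an entry target $i_0$ such that:*

*(a) $\max_i\mathcal T^\star_i=1$ and $\mathcal T^\star_{i_0}=-1$;*

*(b) the incoherence of the factor spaces and the condition numbers of the unfoldings are at most $C_0$;*

*(c) for some $C$ and all sufficiently small $0<\epsilon\le\delta$,*

$$C^{-1}\{\epsilon+\Omega(\epsilon/C,\delta/C)\}\le\omega(\epsilon,\delta)\le C\{\epsilon+\Omega(C\epsilon,C\delta)\}.\tag{5}$$

Thus the optimal actions measure $f(x)$ to precision $T^{-1/2}$, exploration measures $x$ to precision $B^{-1/2}$, and the target behaves like $h(x)$. The tensor is a smooth, well-conditioned point of $\mathcal M$. The singular behavior comes entirely from the position of its maximizers.

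**Corollary 1 (Classification of Profiles up to Rescaling).** *For every admissible $\Psi$, there are an integer $q\ge1$ and a rank-$(2,2,2)$ instance with*

$$\psi(\alpha)=\Psi(\min\{q\alpha,1\}).$$

*In particular, for every rational $\phi\in[0,1/2]$, some such instance has optimal length $T^{-\phi+o(1)}$ under logarithmic regret.*

By Theorem 1, no other exponent is possible under logarithmic regret.

**Corollary 2 (Computational Threshold).** *Fix a rational $\alpha\in[0,1]$. Given a rational rank-$(2,2,2)$ tensor and an aligned entry target, deciding whether $\psi(\alpha)=\alpha$ is NP-hard if $\alpha<1/2$. It takes polynomial time if $\alpha\ge1/2$.*

These results concern fixed instances, so they are consistent with the minimax bounds cited above. Exact ties are nongeneric, and Theorem 2(b) shows that they are needed for nonzero entry targets. At a finite horizon, Theorem 1(a) extends the improved lengths to a neighborhood of the tied instance.

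## 5 EXAMPLES

Evaluating $\Omega$ in (5) gives the following instances. Here $B=T^\alpha$ with rational $\alpha\in(0,1]$, and $k\ge2$.

| $f$ | $h$ | Profile $\psi(\alpha)$ | Optimal length |
|---|---|---|---|
| $0$ | $x$ | $\alpha$ | $B^{-1/2}$ |
| $x^k$ | $x$ | $\max\{\alpha,1/k\}$ | $\min\{B^{-1/2},T^{-1/(2k)}\}$ |
| $0$ | $x^k$ | $\min\{k\alpha,1\}$ | $\max\{B^{-k/2},T^{-1/2}\}$ |
| $x$ | $x$ | $1$ | $T^{-1/2}$ |

With $k=2$, these are the four bounds of Theorem 3. In the second row with $k=2$, the target is not first-order identified, yet the exponent $1/4$ is available with logarithmic regret. Raising the budget to $\sqrt T$ does not improve it. In the third row, the target is first-order identified, yet honest intervals of length $T^{-1/2}$ require polynomial regret.

## 6 APPLICATION TO PERIODIC REWARDS

Suppose that three choices each shift the phase of a periodic response:

$$\mathcal T^\star_{ijk}=\cos\{\pi(2(i+j+k)-1)/p\},\qquad i,j,k\in\mathbb Z/p\mathbb Z,\quad p\ge3.$$

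This tensor has rank $(2,2,2)$. Its optimal actions are those with $i+j+k\in\{0,1\}$ modulo $p$, a fraction $2/p$ of all actions.

**Proposition 1 (Inference without a Trade-off).** *For this tensor, the procedure of Section 3 with $B=\log T$ has expected regret $O(\log T)$. It gives simultaneously honest intervals of length $O_p(T^{-1/2})$ for all $p^3$ entries.*

By Theorem 2(a), no matrix allows this for even one aligned suboptimal entry.

## REFERENCES

T. G. Abbott. Generalizations of Kempe's universality theorem. Master's thesis, MIT, 2008.

D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry*, 13, 2013.

Anonymous. Uncertainty quantification of Riemannian low-rank tensor bandits with rotated elimination. Submitted to ICLR, 2027.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32, 2004.

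J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

C. Duan, W. Ma, J. Jiang, and D. Xia. Regret minimization and statistical inference in online decision making with high-dimensional covariates. Preprint, 2024.

J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65, 1997.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

S. J. Gortler, M. Holmes-Cerfon, and L. Theran. Higher order rigidity and energy. arXiv:2506.03108, 2025.

W. T. Gowers and J. Long. Partial associativity and rough approximate groups. *Geometric and Functional Analysis*, 30, 2020.

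P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16, 2015.

D. Kressner, M. Steinlechner, and B. Vandereycken. Low-rank tensor completion by Riemannian optimization. *BIT*, 54, 2014.

S. H. Lee and R. Vakil. Mnëv–Sturmfels universality for schemes. In *A Celebration of Algebraic Geometry*, 2013.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

W. Ma and D. Xia. Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. Preprint, 2024.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics* 1346, 1988.

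S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43, 2002.

J. Richter-Gebert. *Realization Spaces of Polytopes*. Springer, 1996.

A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 2000.

T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In *AISTATS*, 2023.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.

J. Zhou, B. Hao, Z. Wen, J. Zhang, and W. W. Sun. Stochastic low-rank tensor bandits for multi-dimensional online decision making. *JASA*, 2024.

# SUPPLEMENTARY MATERIAL

Section S.1 states the external results that we use and two technical lemmas. Sections S.2–S.5 prove the statements of the main text. Section S.6 proves the two lemmas.

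## S.1 TECHNICAL PRELIMINARIES

**Tucker geometry** (Kressner et al., 2014). The set $\mathcal M$ is a smooth embedded submanifold of dimension $\prod_jr_j+\sum_jr_j(p_j-r_j)$. Near $\mathcal T^\star$, it is therefore a graph over a neighborhood of $0$ in $\mathbb T^\star$:

$$\mathcal T=\mathcal T^\star+Z+O(\|Z\|_\infty^2),\qquad Z\in\mathbb T^\star.\tag{6}$$

**Semialgebraic geometry** (Bochnak et al., 1998). We use four facts.

- Sets defined by quantified polynomial inequalities are semialgebraic.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function on $(0,t_0)$ is asymptotic to $ct^a$ as $t\downarrow0$, with $c>0$ and $a\in\mathbb Q$.
- Each point in the closure of a semialgebraic set is the limit of a semialgebraic arc in that set.

**Piecewise affine functions** (Ovchinnikov, 2002). A continuous function on an interval with finitely many affine pieces $\ell_s$ equals $\min_J\max_{s\in J}\ell_s$ for some finite family of nonempty index sets $J$.

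**Satisfiability** (Schaefer, 1978). Given triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple.

For $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in(\mathbb C^p)^3$, define the real tensor

$$[\lambda]_{ijk}=\operatorname{Re}(\lambda_{1,i}\lambda_{2,j}\lambda_{3,k}).$$

**Lemma S.1 (Complex Factors Cover a Neighborhood).** *Suppose that $\operatorname{Re}\lambda_j^\star$ and $\operatorname{Im}\lambda_j^\star$ are linearly independent for each $j$. Then $[\lambda^\star]$ has rank $(2,2,2)$, and $\lambda\mapsto[\lambda]$ is a submersion into $\mathcal M$ at $\lambda^\star$. In particular, every nearby $\mathcal T\in\mathcal M$ equals $[\lambda]$ for some $\lambda=\lambda^\star+O(\|\mathcal T-[\lambda^\star]\|_\infty)$.*

For nonreal $g'$, let $W(g')$ be the unique solution of $\operatorname{Re}W=\operatorname{Re}(Wg')=1$. It depends smoothly on $g'$. For $0<\gamma<\pi/8$, put

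$$g=e^{2\mathrm i\gamma},\qquad w=W(g)=1-\mathrm i\tan\gamma.\tag{7}$$

Note that $wg=\bar w$.

**Lemma S.2 (Ties That Enforce a Complex Product).** *For $j\in[3]$ and $s\in\{-1,0,1\}$, let $\lambda^\star_{j,s}=\lambda^\star_{j,0}g^s$, where $\prod_j\lambda^\star_{j,0}=w$. Let $\epsilon\le\delta$ be small. Suppose that $\lambda$ is within $\delta$ of $\lambda^\star$ and*

$$|\operatorname{Re}(\lambda_{1,s}\lambda_{2,t}\lambda_{3,u})-1|\le\epsilon\quad\text{whenever }s+t+u\in\{0,1\}.$$

*Then some $g'=g+O(\delta)$ satisfies*

$$\lambda_{j,s}=\lambda_{j,0}(g')^s+O(\epsilon),\qquad\prod_j\lambda_{j,0}=W(g')+O(\epsilon).$$

## S.2 PROOF OF THE OPTIMAL LENGTH (THEOREM 1)

### S.2.1 Step 1: The Profile

This step is a Newton-polygon argument of the kind used for logarithmic limit sets (Alessandrini, 2013).

The function $\omega$ is semialgebraic and nondecreasing in both arguments. Assumption 1 and (6) give

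$$c\epsilon\le\omega(\epsilon,\delta)\le C\delta\qquad\text{for small }\epsilon\le\delta.\tag{8}$$

For rational $\alpha\in(0,1]$, it follows that $\omega(t,t^\alpha)\sim c_\alpha t^{\psi(\alpha)}$ with $\psi(\alpha)\in[\alpha,1]$. By monotonicity,

$$\omega(at,bt^\alpha)\asymp t^{\psi(\alpha)}\qquad\text{for fixed }a,b>0.\tag{9}$$

Let $\alpha\le\alpha'$ and $s=t^{\alpha/\alpha'}$. Then $\omega(t,t^{\alpha'})\le\omega(t,t^\alpha)\le\omega(s,s^{\alpha'})$, so

$$\psi(\alpha)\le\psi(\alpha')\le(\alpha'/\alpha)\psi(\alpha).\tag{10}$$

Hence $\psi$ extends continuously to $(0,1]$.

Take a nonzero polynomial that vanishes on the graph of $\omega$, and substitute $(t,t^\alpha,\omega(t,t^\alpha))$. Two distinct monomials must have the same order in $t$. Thus $k_1+k_2\alpha+k_3\psi(\alpha)=0$ for one of finitely many nonzero integer triples. Triples with $k_3=0$ account for only finitely many $\alpha$.

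By continuity, the graph of $\psi$ lies in a finite union of nonvertical rational lines. So $\psi$ has finitely many rational affine pieces and extends to $0$. By (10), their slopes and intercepts are nonnegative. Thus $\psi$ is admissible.

For part (c), we also need

$$\omega(\epsilon,\delta)=\epsilon^{\psi(0)+o(1)}\quad\text{if }\epsilon\le\delta\to0\text{ and }\log\delta/\log\epsilon\to0.\tag{11}$$

The lower bound holds because eventually $\delta\ge\epsilon^\alpha$ for each rational $\alpha>0$. For the upper bound, fix a rational $a<\psi(0)$. Suppose that the set $\{0<\epsilon\le\delta:\omega(\epsilon,\delta)>\epsilon^a\}$ accumulates at the origin. It then contains a semialgebraic arc tending to the origin. Along this arc, $\delta\asymp\epsilon^\alpha$ for some rational $\alpha\in(0,1]$. By (9), $\omega\asymp\epsilon^{\psi(\alpha)}=o(\epsilon^a)$ there, a contradiction.

### S.2.2 Step 2: Upper Bound

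Generate an infinite reward sequence for each action in advance. By a Gaussian tail bound, the true tensor satisfies all of the at most $2P$ inequalities (4) with probability at least $1-\beta$. This proves honesty, simultaneously for all targets.

Let $\|\mathcal T-\mathcal T^\star\|_\infty\le\rho=\min\{B,\sqrt T\}/T$. With probability at least $1-1/T$, we have $|\bar Y_i(n)-\mathcal T_i|\le u_n$ for all $i$ and $n\le T$. On this event, (3) never removes an action whose gap is at most $2T^{-1/2}$.

Actions in $\mathcal I^\star$ have gap at most $2\rho\le2T^{-1/2}$. Each is therefore pulled at least $n_2$ times, and together they cost at most $2\rho T\le2B$. Every other action has gap at least $\Delta_{\min}-2\rho$. It is removed once $n\ge n_1$ and this gap exceeds $4u_n+2T^{-1/2}$, which takes at most $n_1+O(\log T)$ sweeps. Hence $\mathbb ER_T=O(B)$.

With probability at least $1-\kappa$, the true tensor also satisfies (4) with $z_\kappa$ in place of $z_\beta$. On both events, every $\mathcal T'\in\mathcal S$ obeys

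$$\|\mathcal T'-\mathcal T^\star\|_{\rm opt}\le\frac{z_\beta+z_\kappa}{\sqrt{n_2}}+\rho,\qquad\|\mathcal T'-\mathcal T^\star\|_\infty\le\frac{z_\beta+z_\kappa}{\sqrt{n_1}}+\rho.$$

Therefore, with probability at least $1-\kappa-1/T$,

$$|\mathrm{CI}|\le2\omega(C_\kappa T^{-1/2},C_\kappa B^{-1/2}).\tag{12}$$

Equations (9) and (11) now give the upper bounds in (a) and (c).

### S.2.3 Step 3: Lower Bound

Suppose that $\mathbb E_{\mathcal T^\star}R_T\le KB$. The expected number of suboptimal pulls is then at most $KB/\Delta_{\min}$. Set $\epsilon=aT^{-1/2}$ and $\delta=aB^{-1/2}$, and choose $\mathcal T$ attaining at least half of the supremum (2). The chain rule gives

$$\mathrm{KL}(\mathbb P_{\mathcal T^\star},\mathbb P_{\mathcal T})\le\frac{T\epsilon^2+KB\delta^2/\Delta_{\min}}{2\sigma^2}=\frac{a^2(1+K/\Delta_{\min})}{2\sigma^2}.$$

For small $a$, Pinsker's inequality bounds the total variation distance by $\kappa$. For large $T$, the interval is honest at both tensors. Under $\mathcal T^\star$, it therefore contains both target values with probability at least $1-2\beta-\kappa$. On that event its length is at least $\omega(\epsilon,\delta)/2$. Apply (9) and (11). ∎

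## S.3 PROOFS FOR MATRICES AND THE TANGENT-SPACE REGIME

**Proof of Theorem 2.** It suffices to find a smooth curve in $\mathcal M$ through $\mathcal T^\star$ that fixes the optimal entries and moves the target with nonzero derivative. Such a curve gives $\omega(\epsilon,\delta)\ge c\delta$, which matches (8).

(a) Write $i_0=(j_0,k_0)$ and $\mu=\max_i\mathcal T^\star_i$. Tangent vectors have the form $A\mathcal T^\star+\mathcal T^\star A'$. By Assumption 1, row $j_0$ or column $k_0$ is nonzero. After transposing if necessary, some row $y$ of $\mathcal T^\star$ has $y_{k_0}\ne0$. Apply the projective transformation

$$\mathcal T(t)_{jk}=\frac{\mathcal T^\star_{jk}+t\mu y_k}{1+ty_k}.$$

The rows of the numerator lie in the row space of $\mathcal T^\star$, and the denominator rescales columns. So the rank cannot increase, and it is unchanged for small $t$. Entries equal to $\mu$ stay equal to $\mu$. The target has derivative $y_{k_0}(\mu-\mathcal T^\star_{i_0})\ne0$.

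(b) Some slice through $i_0$ misses the optimal action. Multiply that slice by $1+t$. ∎

**Proof of Theorem 3.** Inequality (8) gives $\alpha\le\psi(\alpha)\le1$.

If the target is first-order identified, then $|\langle H,Z\rangle|\le C\|Z\|_{\rm opt}$ on $\mathbb T^\star$. By (6), $\omega(\epsilon,\delta)\le C'(\epsilon+\delta^2)$. Hence $\psi(\alpha)\ge\min\{2\alpha,1\}$.

Otherwise, take $Z\in\mathbb T^\star$ with $\|Z\|_{\rm opt}=0$ and $\langle H,Z\rangle=1$. Use $tZ$ in (6), with $t=c\min\{\delta,\sqrt\epsilon\}$ and $c$ small. The resulting tensor is feasible in (2) and moves the target by at least $t/2$. Hence $\psi(\alpha)\le\max\{\alpha,1/2\}$. ∎

## S.4 PROOF OF UNIVERSALITY (THEOREM 4)

Step 1 rewrites the polynomial system as equations $\operatorname{Re}(ab)=1$ in complex unknowns near $1$. Step 2 represents each product $ab$ on a triangle of a three-colored complex. Step 3 builds a tensor whose maximizers lie on the triangles of that complex. Steps 4 and 5 prove the two sides of (5).

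### S.4.1 Step 1: From Polynomials to Incidences

We use von Staudt's construction in the real projective plane. The *frame* consists of $(0,0)$, $(1,1)$ and the points at infinity of the two axes. Joining frame points gives the diagonal, the line at infinity and the axis $L_0=\{X=0\}$. Represent a number $y$ by the point $(y,y)$. Add the *input points* $(x_l,x_l)$ on the diagonal.

Joins with the infinite frame points give the horizontal and vertical lines through any finite point. Given the numbers $y,y',y''$, proceed as follows.

1. Obtain $(1,y')$ and $(0,y'')$ as meets of horizontal and vertical lines.
2. Join $(0,0)$ to $(1,y')$, and meet this line with the line at infinity.
3. Join the resulting point to $(0,y'')$. This gives the line $Y=y'X+y''$.
4. Meet that line with $X=y$, and move horizontally to the diagonal.

The result represents $yy'+y''$. To obtain $-1$, meet $Y=X+1$ with $Y=0$ and move vertically to the diagonal. In every join and meet, the two parents are distinct for all input values.

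We obtain a list of $O(N)$ named points and lines, with an absolute constant. Different names may occupy the same position. The list includes points $F_k$ representing $f_k(x)$ and a point $F_0$ representing $h(x)$. The *listed incidences* are the following point–line pairs:

- each join or meet with each of its two parents;
- each input point with the diagonal;
- the *tests* $(F_k,L_0)$ for $1\le k\le m$.

The graph of listed incidences is connected.

Next we choose coordinates. At $x=0$, take a line that avoids all named points, and a point on it that avoids all named lines. Send these projectively to the line at infinity and the vertical direction. Every named point is then finite, and every named line has the form $Y=uX+v$.

For small $\eta>0$, apply the map $(X,Y)\mapsto1+\eta^2Y+\mathrm i\eta X$. The line $Y=uX+v$ becomes

$$\{z:\operatorname{Re}(bz)=1\},\qquad b=\frac{1+\mathrm i\eta u}{1+\eta^2v}.$$

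Each point $Q$ now has a complex coordinate $a_Q(x)$, and each line $L$ has a complex coordinate $b_L(x)$. They are smooth near $x=0$, where they equal $1+O(\eta)$. Incidence means $\operatorname{Re}(a_Qb_L)=1$.

**Lemma S.3 (Stability of the Incidences).** *Fix a small $\eta>0$, and write $f_0=h$.*

*(a) Near $x=0$, $|\operatorname{Re}(a_{F_k}(x)b_{L_0}(x))-1|\asymp|f_k(x)|$ for $0\le k\le m$.*

*(b) Let $\epsilon\le\delta$ be small, and let $(a,b)$ be within $\delta$ of $(a(0),b(0))$. Suppose that $|\operatorname{Re}(a_Qb_L)-1|\le\epsilon$ for every listed incidence. Then some $x$ satisfies*

$$\|x\|_\infty\le C\delta,\qquad\|f(x)\|_\infty\le C\epsilon,\qquad|\operatorname{Re}(a_{F_0}b_{L_0})-1|\le C(|h(x)|+\epsilon).$$

*Proof.* Let $\Pi$ be a projective map close to our coordinate map. The incidence residual of $\Pi(y,y)$ and $\Pi L_0$ is a nonconstant fractional-linear function of $y$ that vanishes at $0$. Its absolute value is therefore comparable to $|y|$ for small $y$, locally uniformly in $\Pi$. This proves (a).

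For (b), keep the four frame points of $(a,b)$, and correct the other elements in order. Replace each join or meet by the exact join or meet of its corrected parents. This solves a real $2\times2$ linear system. At the base configuration, the two parents are distinct and satisfy a common equation $\operatorname{Re}(c\,\cdot)=1$, so they are linearly independent over $\mathbb R$. The system is thus uniformly invertible nearby. Project each input point onto the corrected diagonal. By induction, every element moves by $O(\epsilon)$.

Let $\Pi$ take the standard frame to the retained frame. The corrected configuration is the image under $\Pi$ of the construction at some input $x$. Both $\Pi$ and $x$ depend smoothly on the frame and input points, so $x=O(\delta)$. The corrected tests have residual $O(\epsilon)$. The first paragraph gives the remaining two bounds. □

### S.4.2 Step 2: A Three-Colored Complex

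Use the names of the points and lines as symbols, together with one extra symbol $\nu$. For each symbol, attach a loop of three edges to a common vertex. Then attach a disc along each of these words:

- $QL$, for every listed incidence $(Q,L)$;
- $\nu\nu$;
- $\nu F_0L_0$, which we call the target word.

To triangulate a disc, let $v_0,\dots,v_{l-1}$ be its boundary path, indexed cyclically. Add new vertices $u_0,\dots,u_{l-1}$ and a new center $o$. Use the triangles $v_tv_{t+1}u_t$, $u_tu_{t+1}v_{t+1}$ and $u_tu_{t+1}o$. This gives a simplicial complex.

Let $K$ be its barycentric subdivision. The vertices of $K$ are the faces of the original complex, and we color them $0,1,2$ by dimension. Two vertices are adjacent when one face contains the other. Three pairwise adjacent vertices form a chain, so **every three-cycle of $K$ bounds a triangle**. An edge has *class* $j\in[3]$ if it joins colors $j-1$ and $j$ modulo $3$, and we orient it in that direction.

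In each disc other than $\nu\nu$, *mark* one triangle at the center whose orientation agrees with the direction of the word. One exists because orientations alternate around the center. The marked triangle is disjoint from the boundary of its disc. Since the incidence graph is connected, we obtain:

$$\text{Every edge lies in an unmarked triangle, and the unmarked triangles are connected through shared edges.}\tag{13}$$

Give the edges labels $c_e\in\mathbb C\setminus\{0\}$. For a triangle $\tau$, let $\Phi_\tau$ be the product of its three labels. For a symbol $S$, let $z_S$ be the product of the labels around its loop, inverting those traversed backward. Interior edges cancel, so every disc satisfies

$$\prod_{\tau\text{ in the disc}}\Phi_\tau^{\pm1}=\prod_{S\text{ in its word}}z_S.\tag{14}$$

The signs record orientation, and a marked triangle has sign $+$.

Conversely, let nonzero numbers $z_S$ be given, with $z_\nu=-1$. We construct labels that have these loop products and have $\Phi_\tau=1$ on all unmarked triangles. Put $z_S^{\pm1}$ on one edge of loop $S$ and $1$ on its other edges. In each disc, take a spanning tree of the graph of triangles adjacent across interior edges. Root it at the marked triangle, or anywhere in the disc $\nu\nu$. Give label $1$ to the interior edges not crossed by the tree. Working from the leaves, choose the label between each triangle and its parent to make $\Phi_\tau=1$. By (14), the root of $\nu\nu$ also has $\Phi_\tau=1$.

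These labels $c_e(z)$ are Laurent monomials in $z$. Their degrees are bounded by an absolute constant, because the discs have bounded size.

Finally, choose unit complex numbers $\chi_v$ on the vertices, and set $\chi_e=\chi_v/\chi_u$ for an edge $e:u\to v$. Multiplying each label by $\chi_e$ changes no $\Phi_\tau$ and no $z_S$. If edges $e_1,e_2,e_3$ of classes $1,2,3$ do not form a triangle, then $\chi_{e_1}\chi_{e_2}\chi_{e_3}$ is a nonconstant monomial with exponents in $\{0,\pm1\}$. Choose the $\chi_v$ so that none of these finitely many monomials is real.

### S.4.3 Step 3: The Tensor and Its Maximizers

With $g$ and $w$ as in (7), set

$$z_Q=a_Q(x),\qquad z_L=\frac{b_L(x)}{wg^3},\qquad z_\nu=-1.$$

Mode $j$ has an index $(e,s)$ for each edge $e$ of class $j$ and each $s\in\{-1,0,1\}$. Define

$$\lambda_{1,(e,s)}=w\,c_e(z)\chi_eg^s,\qquad\lambda_{j,(e,s)}=c_e(z)\chi_eg^s\quad(j=2,3).$$

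Pad each vector to length $p$ with the values $1/2$ and $\mathrm i/2$, using each at least $p/4$ times. This is possible when $p\ge C_0N$. Put $\mathcal T(x)=[\lambda]$ and $\mathcal T^\star=\mathcal T(0)$.

Consider indices $(e_1,s),(e_2,t),(e_3,u)$ whose edges form a triangle, and let $k=s+t+u$, so that $-3\le k\le3$. The entries are as follows.

| Triangle | Entry of $\mathcal T(x)$ | Optimal at $x=0$ when |
|---|---|---|
| Unmarked | $\cos((2k-1)\gamma)/\cos\gamma$ | $k\in\{0,1\}$ |
| Marked for $(Q,L)$ | $\operatorname{Re}(a_Qb_Lg^{k-3})$ | $k=3$ |
| Marked for the target word | $-\operatorname{Re}(a_{F_0}b_{L_0}g^{k-3})$ | never |

The entries named in the last column equal $1$ at $x=0$. We now choose $\gamma$ and $\eta$ so that every other entry of $\mathcal T^\star$ is strictly smaller.

First replace all $a_Q$ and $b_L$ by $1$, and let $\gamma\downarrow0$. Then $w,g\to1$ and $c_e(z)\to\pm1$. An entry whose edges do not form a triangle tends to $\pm\operatorname{Re}(\chi_{e_1}\chi_{e_2}\chi_{e_3})\in(-1,1)$. An entry with a padding index has limiting absolute value at most $1/2$. Entries in the third row tend to $-1$. The remaining entries in the first two rows are below $1$ for every $\gamma\in(0,\pi/8)$.

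Fix a small $\gamma$ for which all these strict inequalities hold. They persist for the actual values $a_Q(0),b_L(0)=1+O(\eta)$ once $\eta$ is small enough. Thus the table lists all maximizers.

Let $i_0$ be the entry in the third row with $k=3$. Since $h(0)=0$, we have $\mathcal T^\star_{i_0}=-1$. This proves part (a).

For small $\gamma$ and $\eta$, each real factor $[\operatorname{Re}\lambda_j,\operatorname{Im}\lambda_j]$ has row norms at most $2$. The padding makes its smallest singular value at least $\sqrt p/4$. The core is the fixed $2\times2\times2$ array of the form $\operatorname{Re}(z_1z_2z_3)$. Together with Lemma S.1, this proves the rank claim and part (b).

### S.4.4 Step 4: Lower Bound on the Modulus

For small $x$, we have $\mathcal T(x)\in\mathcal M$ and $\|\mathcal T(x)-\mathcal T^\star\|_\infty=O(\|x\|_\infty)$. Among the optimal entries, only those belonging to tests can change. Lemma S.3(a) gives

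$$\|\mathcal T(x)-\mathcal T^\star\|_{\rm opt}=O(\|f(x)\|_\infty),\qquad|\mathcal T(x)_{i_0}+1|\asymp|h(x)|.$$

Hence $\omega(\epsilon,\delta)\ge c\,\Omega(\epsilon/C,\delta/C)$. Also $\omega(\epsilon,\delta)\ge c\epsilon$ by (8). Averaging these two bounds gives the left side of (5).

### S.4.5 Step 5: Upper Bound on the Modulus

Let $\mathcal T\in\mathcal M$ be any tensor that is feasible in (2). By Lemma S.1, $\mathcal T=[\lambda']$ for some $\lambda'$ within $O(\delta)$ of the base factors.

Apply Lemma S.2 to the nine factor entries of each unmarked triangle. Triangles that share an edge yield ratios that agree up to $O(\epsilon)$. By (13), a single $g'=g+O(\delta)$ therefore satisfies

$$\lambda'_{j,(e,s)}=\lambda'_{j,(e,0)}(g')^s+O(\epsilon)$$

on every edge.

Put $w'=W(g')$. Label each edge $e$ of class $j$ by $\lambda'_{j,(e,0)}$, divided by $w'$ if $j=1$. Let $\Phi'_\tau$ and $z'_S$ be the resulting triangle and loop products. The entries of $\mathcal T$ on a triangle $\tau$ are

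$$\operatorname{Re}\{w'\Phi'_\tau(g')^{s+t+u}\}+O(\epsilon).\tag{15}$$

Lemma S.2 also gives $\Phi'_\tau=1+O(\epsilon)$ on every unmarked triangle. By (14), $(z'_\nu)^2=1+O(\epsilon)$. Since $z'_\nu=-1+O(\delta)$, it follows that $z'_\nu=-1+O(\epsilon)$. Again by (14), each marked triangle has $\Phi'_\tau$ equal to the product of the $z'_S$ in its word, up to $O(\epsilon)$.

Define $a_Q=z'_Q$ and $b_L=w'(g')^3z'_L$. These are within $O(\delta)$ of $a_Q(0)$ and $b_L(0)$. Taking $s=t=u=1$ in (15) gives

$$\operatorname{Re}(a_Qb_L)=1+O(\epsilon)\ \text{ for every listed incidence},\qquad\mathcal T_{i_0}=-\operatorname{Re}(a_{F_0}b_{L_0})+O(\epsilon).$$

Lemma S.3(b) now yields $|\mathcal T_{i_0}+1|\le C\{\epsilon+\Omega(C\epsilon,C\delta)\}$. This is the right side of (5). ∎

## S.5 PROOFS OF THE COROLLARIES AND THE APPLICATION

### S.5.1 Proof of Corollary 1

Write $\Psi=\min_J\max_{s\in J}\ell_s$, with pieces $\ell_s(\alpha)=u_s\alpha+v_s$. Admissibility makes $\Psi(\alpha)/\alpha$ nonincreasing. Hence $\Psi(\alpha)\ge\alpha$, and no piece is identically zero. Let $q$ be a common denominator of all $u_s$ and $v_s$.

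For each pair $s\in J$, introduce two variables and the monomial

$$M_{J,s}=x_{J,s}^{qu_s}\,y_{J,s}^{qv_s}.$$

Let $f$ consist of all $y_{J,s}^q$ and all $M_{J,s}-M_{J,s'}$ with $s,s'\in J$. Let $h=\sum_{J,s}M_{J,s}$.

Take $\epsilon=t$ and $\delta=t^\alpha$, with rational $0<\alpha\le1/q$. The constraints on single variables reduce to $|x_{J,s}|\le t^\alpha$ and $|y_{J,s}|\le t^{1/q}$. Under them, $|M_{J,s}|\le t^{\ell_s(q\alpha)}$, and $M_{J,s}$ can take every value in $[0,t^{\ell_s(q\alpha)}]$.

Monomials with the same $J$ must agree within $t$. Therefore

$$\Omega(t,t^\alpha)\le C\Big\{t+\max_J\min_{s\in J}t^{\ell_s(q\alpha)}\Big\}\le2Ct^{\Psi(q\alpha)}.$$

Conversely, choose a maximizing $J$, give all its monomials the value $t^{\Psi(q\alpha)}$, and set the other variables to zero. This shows that $\Omega(t,t^\alpha)\ge t^{\Psi(q\alpha)}$.

As in (9), constant factors in the arguments do not change the order. By (5), $\psi(\alpha)=\Psi(q\alpha)$ on $[0,1/q]$. Monotonicity gives $\psi=1$ beyond that range. For the last claim, take $\Psi(\alpha)=2\phi+(1-2\phi)\alpha$ and apply Theorem 1(c). ∎

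### S.5.2 Proof of Corollary 2

Let $\alpha\ge1/2$. Gaussian elimination gives a rational Tucker decomposition, and differentiating it gives a spanning set for $\mathbb T^\star$. First-order identification is then a rank test, and Theorem 3 determines $\psi(\alpha)$.

Let $\alpha<1/2$. Given an instance of the satisfiability problem in Section S.1, take $h=x_0$. Let $f$ consist of $x_l^2-x_0^2$ for each Boolean variable $l$, and $x_i+x_j+x_k+x_0$ for each triple.

If the instance is satisfiable, set $x_l=x_0$ for true variables and $x_l=-x_0$ for false ones. Then $f=0$ for every $x_0$. So $\Omega(\epsilon,\delta)=\delta$ and $\psi(\alpha)=\alpha$.

Suppose that it is unsatisfiable and $\|f(x)\|_\infty\le\epsilon$. Each $x_l$ is within $\sqrt\epsilon$ of $\varsigma_lx_0$ for some sign $\varsigma_l$. Some triple has $|\varsigma_i+\varsigma_j+\varsigma_k+1|\ge2$. Hence $2|x_0|\le\epsilon+3\sqrt\epsilon$, and $\psi(\alpha)\ge1/2>\alpha$.

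It remains to construct $\mathcal T^\star$ over $\mathbb Q$ in polynomial time. At $x=0$, all values in the natural circuit lie in $\{0,\pm1\}$. The named points and lines therefore occupy positions in a fixed finite set. One fixed rational projective map serves for all instances in Step 1.

Let $E=O(N)$ be the number of edges of $K$. Choose the $\chi_v$ successively among the distinct unit numbers $(l+\mathrm i)/(l-\mathrm i)$, $1\le l\le2E^3+1$. Each of the at most $E^3$ monomials forbids at most two values of its last variable, so a choice always exists.

These monomials are nonreal unit numbers with rational coordinates and denominators $E^{O(1)}$. Their real parts thus have absolute value at most $1-E^{-O(1)}$. Since the labels have bounded degree, Step 3 succeeds with $\tan\gamma=E^{-C}$ and $\eta=E^{-3C}$, for a large absolute integer $C$. In particular, the nonoptimal entries in the second row of the table are at most $\cos2\gamma+O(\eta)<1$.

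Both $w$ and $g=\bar w/w$ have rational coordinates. With $p=O(N)$, the tensor has $O(N^3)$ rational entries, each of $O(\log N)$ bits. ∎

### S.5.3 Proof of Proposition 1

The tensor has the form $[\lambda^\star]$ with factor entries of modulus one, and Lemma S.1 applies because $p\ge3$. Every tangent vector is therefore

$$Z_{ijk}=\operatorname{Re}\{e^{\mathrm i\pi(2(i+j+k)-1)/p}(\theta_{1,i}+\theta_{2,j}+\theta_{3,k})\}$$

for some complex $\theta$.

Suppose that a real function $y_1(i)+y_2(j)+y_3(k)$ vanishes on a plane $i+j+k\equiv l$. Comparing $(i+1,j,k)$ with $(i,j+1,k)$ on that plane gives

$$y_1(i+1)-y_1(i)=y_2(j+1)-y_2(j)\quad\text{for all }i,j.$$

The common increment sums to zero around the cycle, so it is zero. All three functions are then constant, and their sum vanishes everywhere.

If $Z$ vanishes on $\mathcal I^\star$, apply this observation to $\operatorname{Re}(e^{-\mathrm i\pi/p}\theta)$ with $l=0$, and to $\operatorname{Re}(e^{\mathrm i\pi/p}\theta)$ with $l=1$. We obtain $\theta_{1,i}+\theta_{2,j}+\theta_{3,k}=0$ everywhere, so $Z=0$.

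Thus $\|\cdot\|_{\rm opt}$ is a norm on $\mathbb T^\star$. By (6), $\|\mathcal T-\mathcal T^\star\|_\infty\le C\|\mathcal T-\mathcal T^\star\|_{\rm opt}$ for $\mathcal T\in\mathcal M$ near $\mathcal T^\star$. Hence $\omega(\epsilon,\delta)\le C\epsilon$ for every entry target and all small $\delta$. Section S.2.2, including (12), gives the result. ∎

## S.6 PROOFS OF THE TECHNICAL LEMMAS

### S.6.1 Proof of Lemma S.1

We have

$$2[\lambda]=\lambda_1\circ\lambda_2\circ\lambda_3+\bar\lambda_1\circ\bar\lambda_2\circ\bar\lambda_3.$$

Near $\lambda^\star$, each pair $\lambda_j,\bar\lambda_j$ is linearly independent over $\mathbb C$. Every unfolding therefore has rank $2$.

The differential at $\lambda^\star$ sends $\dot\lambda$ to $(Z+\bar Z)/2$, where

$$Z=\dot\lambda_1\circ\lambda^\star_2\circ\lambda^\star_3+\lambda^\star_1\circ\dot\lambda_2\circ\lambda^\star_3+\lambda^\star_1\circ\lambda^\star_2\circ\dot\lambda_3.$$

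In mode $j$, use a complex basis whose first two vectors are $\lambda_j^\star$ and $\bar\lambda_j^\star$. Then $Z$ is supported on triples with at least two indices equal to $1$. Its conjugate $\bar Z$ is supported on triples with at least two indices equal to $2$. These supports are disjoint, so $Z+\bar Z=0$ forces $Z=0$.

This means that $\dot\lambda_j=t_j\lambda_j^\star$ with $t_1+t_2+t_3=0$. The kernel thus has real dimension $4$, and the differential has rank

$$6p-4=8+6(p-2)=\dim\mathcal M.$$

A submersion has a smooth local right inverse, which gives the last claim. ∎

### S.6.2 Proof of Lemma S.2

The nine complex unknowns form a real space of dimension $18$. Let $\mathcal Z$ be the set of arrays with

$$\lambda_{j,s}=\lambda_{j,0}(g')^s,\qquad\prod_j\lambda_{j,0}=W(g').$$

Near $\lambda^\star$, this is a manifold of real dimension $6$, parametrized by $(\lambda_{1,0},\lambda_{2,0},g')$. All the equations $\operatorname{Re}(\lambda_{1,s}\lambda_{2,t}\lambda_{3,u})=1$ with $s+t+u\in\{0,1\}$ hold on it.

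Write $\lambda_{j,s}=\lambda^\star_{j,s}(1+\theta_{j,s})$. Since $g$ is not real, the numbers $y^k_{j,s}=\operatorname{Re}(wg^k\theta_{j,s})$, $k\in\{0,1\}$, form real coordinates. The equation for a triple with $s+t+u=k$ has differential

$$y^k_{1,s}+y^k_{2,t}+y^k_{3,u}.$$

Consider these twelve triples:

- for $k=0$: $(0,0,0)$, $(1,-1,0)$, $(1,0,-1)$, $(0,1,-1)$, $(-1,1,0)$, $(-1,0,1)$;
- for $k=1$: $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$.

Each differential contains a coordinate that is absent from all earlier ones. The twelve residuals therefore define a submersion to $\mathbb R^{12}$ near $\lambda^\star$. Its zero set is a $6$-dimensional manifold containing $\mathcal Z$, so the two coincide locally.

By the submersion theorem, a nearby point with residuals at most $\epsilon$ lies within $O(\epsilon)$ of $\mathcal Z$. The parameter $g'$ of a nearest point of $\mathcal Z$ has the required properties. ∎
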